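# The Carrier Staircase: How Many Attention Heads It Takes to Replace a Prefix in One Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can enough trainable weights substitute for a short key–value prefix? Gupta et al. (2026) separate prefix tuning from weight updates in one attention head by a rank argument, which says nothing once the context has full rank or the layer has many heads. We determine how far this separation extends in a single attention layer under squared loss. The task is to output the one-hot argmax of $m$ coordinates of a Gaussian token that is independent of its context. A frozen head with invertible query projection solves it to any accuracy with $m$ prefix vectors. We compare this with $H$ fully trained heads of unrestricted rank and norm. On a fixed context of $s=m^\beta$ linearly independent tokens, with $0<\beta<1$ and $H=m^\alpha$, their optimal loss converges to $2^{-\lfloor\alpha/(1-\beta)\rfloor}$ as $m\to\infty$, away from the jumps of this staircase. Each halving of the loss thus multiplies the number of heads by about $m/s$. The lower bound survives isotropic noise. On i.i.d. Gaussian contexts of any length, $m^\alpha$ heads have loss at least $2^{-\lfloor\alpha\rfloor}-o(1)$, and for non-integer $\alpha$ this is tight on sufficiently long contexts. The proof adapts shifted partial derivatives to mean-square approximation.

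## 1 Introduction

Prefix tuning (Li and Liang, 2021) writes keys and values directly into an attention layer. A weight update such as LoRA (Hu et al., 2022) has to produce them from tokens that are already present. In their study of ReasonCache, Gupta et al. (2026) name the resulting limitation the *carrier bottleneck*. On a context of rank $t_X$, a weight update adds at most $t_X$ new value directions, while a prefix of length $m$ can add $m$. Their Theorem 2 turns this into a gap in loss: on a rank-one context, two prefix vectors fit two orthogonal class targets, and no choice of the head's weights does.

This explanation appears fragile for two reasons. First, arbitrarily small noise gives a long context full rank, and their Theorem 1 then assigns the same expressivity to both methods. Second, the directions supplied by different heads add up, so a rank count allows $m/t_X$ heads to catch up with the prefix. Both objections raise the same question.

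> *Does the advantage of a prefix survive full-rank contexts and additional heads, and how large is it?*

We answer this for an $m$-class analogue of their example, in a single attention layer under squared loss. The relevant property of the context is its *carrier dimension* $s$, the number of directions in which its distribution fails to be rotation invariant. This equals the rank for a fixed context, but isotropic noise does not increase it.

Our contributions, for fixed $k$ and $m\to\infty$, are as follows.

- **A lower bound for arbitrary weights.** If the number of heads is polynomially smaller than $(m/(s+1))^{k+1}$, the loss is at least $2^{-k}-o(1)$. Context length, embedding dimension, and the ranks and norms of the weights are unrestricted (Theorem 1).
- **Matching constructions.** On a fixed context of $s$ linearly independent tokens, with $k<s=o(m)$, about $(m/s)^k$ heads bring the loss arbitrarily close to $2^{-k}$. On sufficiently long Gaussian contexts, $m^{k+o(1)}$ heads do so (Theorem 2). Both the exponent and the loss in the lower bound are therefore optimal.
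- **A superpolynomial separation at full rank.** On i.i.d. Gaussian contexts, one frozen head with $m$ prefix vectors has vanishing loss, and no layer with polynomially many fully trained heads does (Corollary 2).

## 2 Prefixes, Weights and Carriers

### 2.1 The Layer and the Task

Let $2\le m\le d$. The *current token* is $x\sim N(0,I_d)$. The *context* is a sequence $Z=(z_1,\dots,z_n)$ of vectors in $\mathbb R^d$. It may be fixed or random, is independent of $x$, and has finite second moments. Put $z_{n+1}=x$. A head computes

$$
\sum_{j=1}^{n+1}A_j\,Vz_j,\qquad A=\operatorname{softmax}\big(\theta(x)\cdot z_1,\dots,\theta(x)\cdot z_{n+1}\big),\qquad \theta(x)=Mx+\theta_0 .
$$

The matrix $M\in\mathbb R^{d\times d}$ merges the query and key projections, and $V\in\mathbb R^{d\times d}$ merges the value and output projections. The output $y$ of a *layer* is the sum of $H\ge1$ heads and a bias vector. A prefix gives a head extra keys and values, which enter the same softmax.

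The target and the loss are

$$
f(x)=e_p\ \text{ for }p=\arg\max_{i\le m}x_i,\qquad\qquad \mathbb E\,|y-f(x)|^2 ,
$$

where $|\cdot|$ is the Euclidean norm. The zero output has loss $1$. We write $\mathcal L_H(Z)$ for the infimum of the loss over all layers with $H$ heads and no prefix. This infimum covers LoRA of every rank as well as full fine-tuning, and the weights may depend on the distribution of $Z$. Since $V$ is unrestricted, any other orthonormal class targets give the same value.

### 2.2 The Carrier Dimension

**Definition 1.** The *carrier dimension* of $Z$ is the least dimension of a subspace $\mathcal C\subseteq\mathbb R^d$ such that $(Oz_1,\dots,Oz_n)$ has the same distribution as $Z$ for every orthogonal map $O$ that fixes $\mathcal C$ pointwise.

For a fixed context, the carrier dimension is the rank. It does not increase when we add independent isotropic noise, append independent isotropic tokens, or rescale each token to unit length. An i.i.d. $N(0,I_d)$ context has carrier dimension $0$, although its rank is almost surely $\min\{n,d\}$.

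## 3 Theoretical Results

We first describe what each mechanism can compute and then compare their losses. The proofs are in Appendix A.

### 3.1 Characterizing Achievable Outputs

**Proposition 1 (Prefix Solution).** *For every context and every frozen bias-free head with invertible query projection, prefixes of length $m$ achieve arbitrarily small loss.*

To describe weight updates, let $\mathcal G(J,r)$ be the class of functions $g:\mathbb R^m\to\mathbb R^m$ that are sums of at most $J$ *gated terms*

$$
\phi\big(Q_1(x),\dots,Q_r(x)\big)\,L(x).
$$

Here $\phi$ is a real Borel function, the $Q_i$ are polynomials of degree at most two, and $L:\mathbb R^m\to\mathbb R^m$ is affine. All of these may differ between terms. Each term must be square-integrable under the distribution of $x$.

**Proposition 2 (Weights Produce Gated Sums).** *Suppose $Z$ has carrier dimension at most $s$. For every layer with $H$ heads, some $g\in\mathcal G(H(s+2)+1,\,s+2)$ has loss no larger than that of the layer.*

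**Proposition 3 (Loss Floor for Gated Sums).** *Fix an integer $k\ge0$ and $\delta,\varepsilon>0$. For all sufficiently large $m$, if $r<m$ and $J(r+1)^k\le m^{k+1-\delta}$, then every $g\in\mathcal G(J,r)$ has loss at least $2^{-k}-\varepsilon$.*

**Remark 1.** Quadratic gates arise because a head depends on its self-score $\theta(x)\cdot x$ and, on a noisy context, on $|\theta(x)|^2$. These polynomials can involve all coordinates of $x$. We therefore cannot treat a head as a function of a low-dimensional projection.

### 3.2 Characterizing the Optimal Loss

**Theorem 1 (Loss Floor for Weight Updates).** *For every integer $k\ge0$ and all $\delta,\varepsilon>0$, there is $m_0$ with the following property. If $d\ge m\ge m_0$, the context $Z$ has carrier dimension at most $s$, and*

$$
H\,(s+1)^{k+1}\le m^{k+1-\delta},
$$

*then $\mathcal L_H(Z)\ge2^{-k}-\varepsilon$. The bound also holds if the layer has a residual connection and each head has additive positional score biases and its own prefix of length at most $s$.*

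**Theorem 2 (Matching Constructions).** *For every integer $k\ge1$ and every $\varepsilon>0$, there is $C$ such that $\mathcal L_H(Z)\le2^{-k}+\varepsilon$ in each of the following cases.*

*(i) $Z$ is a fixed sequence of $s$ linearly independent tokens, $k+1\le s\le m/C$, and $H\ge C(m/s)^k$.*

*(ii) $Z$ consists of $n$ i.i.d. $N(0,I_d)$ tokens, $m\ge C$, $H\ge Cm^k(\log m)^{2k+2}$, and $n$ is sufficiently large in terms of $m,k,\varepsilon$.*

**Corollary 1 (The Staircase).** *Fix $0<\beta<1$ and $\alpha\ge0$ such that $\alpha/(1-\beta)$ is not a positive integer. For fixed contexts of $s=\lfloor m^\beta\rfloor$ linearly independent tokens and $H=\lfloor m^\alpha\rfloor$,*

$$
\lim_{m\to\infty}\mathcal L_H(Z)=2^{-\lfloor\alpha/(1-\beta)\rfloor}.
$$

*On these contexts, for fixed $\varepsilon\in(0,1)$ that is not a power of $1/2$, the least $H$ with $\mathcal L_H(Z)\le\varepsilon$ is $(m/s)^{\lceil\log_2(1/\varepsilon)\rceil+o(1)}$.*

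**Corollary 2 (Full-Rank Contexts).** *Fix $\alpha\ge0$ and let $H=\lfloor m^\alpha\rfloor$. For i.i.d. $N(0,I_d)$ contexts,*

$$
\mathcal L_H(Z)\ge2^{-\lfloor\alpha\rfloor}-o(1)\qquad(m\to\infty),
$$

*uniformly in $n$ and $d\ge m$. If $\alpha$ is not an integer, then $\inf_n\mathcal L_H(Z)\to2^{-\lfloor\alpha\rfloor}$.*

**Interpretation.** Take $n\ge d$ in Corollary 2 and a frozen head with invertible projections. Its values already span $\mathbb R^d$, so neither method can add a new direction, and the subspace comparison of Gupta et al. is a tie. The losses nevertheless differ as much as they can. The prefix has loss near $0$, while full fine-tuning of that head has loss $1-o(1)$. The advantage of a prefix thus does not require unused value directions.

**Consequences for chain-of-thought.** Gupta et al. suggest that generated tokens help a weight update by raising the rank of the context. For tokens that do not depend on $x$, Theorem 1 shows that rank alone is not enough. Isotropic filler raises the rank and leaves the bound unchanged. A fixed preamble raises the carrier dimension by at most its length. Starting from an isotropic context, a layer with $m^{o(1)}$ heads therefore needs $m^{1-o(1)}$ preamble tokens to beat the zero output by a constant.

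### 3.3 An Illustrative Example

Take a fixed context of $\sqrt m$ linearly independent tokens.

| Heads | $m^{0.4}$ | $m^{0.9}$ | $m^{1.4}$ | $m^{1.9}$ | One, with $m$ prefix vectors |
|---|---|---|---|---|---|
| Limiting optimal loss | $1$ | $1/2$ | $1/4$ | $1/8$ | $0$ |

**Why rank sees only the first step.** With $\sqrt m$ heads, the context's values can span all $m$ targets, so counting directions gives no further obstruction. However, each head normalizes its scores separately, and finding the winner requires comparisons across heads.

**Why each step is a factor of two.** The target splits into orthogonal levels, where level $j$ records interactions between a candidate winner and $j-1$ competitors. Its squared norm tends to $2^{-j}$. Divide the coordinates into blocks of size about $s/k$. A bounded number of heads for each $k$-tuple of blocks then recovers the first $k$ levels.

**Why no other weights do better.** Choose an output coordinate of a gated sum and differentiate it in $j-1$ input coordinates. There are about $m^j$ such choices. Yet all these derivatives are polynomial combinations of only $J(r+1)^{j-1}$ functions. Multiplying by many Hermite polynomials turns this into a rank bound for a matrix whose trace measures correlation with level $j$. We draw the degrees of the multipliers from a geometric distribution. The Frobenius norm of the matrix is then controlled by the $L^2$ norm of the gated sum alone, so the size of the weights never enters.

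## 4 Related Work

Our starting point is the carrier bottleneck and the two-class example of Gupta et al. (2026). Proposition 1 extends their construction directly. Petrov et al. (2024a,b) establish limitations and universality results for prefixes. We study the converse problem of imitating a prefix by weights.

The closest lower bound for attention is due to Amsel et al. (2024). They show that nearest-neighbor retrieval to error $\varepsilon$ needs $(d/r)^{\Omega(1/\varepsilon)}$ heads of rank $r$ in high dimension, regardless of weight size. Their obstruction is the rank of the heads, and one full-rank head solves their task. Our heads have full rank. Rajaraman et al. (2026) bound the number of heads needed for Boolean functions, independently of dimension and precision. Usami et al. (2026) show that merging many small heads into one can require exponentially many key–value pairs. Our result prices the opposite operation, in mean square.

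Safran et al. (2023) study the scalar maximum on the cube. Assuming exponentially bounded weights, they prove that a network with one hidden layer needs width $m^\ell$ to reach error $m^{-\Theta(\ell)}$. Proposition 3 concerns a different target and distribution. It applies at constant error, allows arbitrary weights and quadratic pre-activations, and has a sharp exponent.

Shifted partial derivatives were introduced by Kayal (2012) to bound exact representations by sums of powers of low-degree polynomials. Restricting the exponents in the shifts follows the idea of Kayal et al. (2014), and noise-tolerant relatives of the method appear in decomposition algorithms (Bafna et al., 2022). We also use the standard bound on rank by trace and Frobenius norm (see Alon, 2009) and the decomposition of Hoeffding (1948). Proposition 2 is related to the fact that attention over a Gaussian measure is affine (see Castin et al., 2025). The ingredient we believe to be new is Lemma 4, a shifted-derivative bound for arbitrary gates in terms of the Gaussian $L^2$ norm.

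## 5 Discussion

In one attention layer, the carrier bottleneck is much stronger than its rank formulation suggests. It persists at full rank, and on our task no polynomial number of heads removes it when $s\le m^{1-\Omega(1)}$. Theorem 2 shows that neither the exponent nor the loss in this conclusion can be improved.

**Limitations and future work.** Like the theory it extends, our analysis covers one layer under squared loss. It does not cover a subsequent MLP, further layers, rotary embeddings, or contexts that depend on the current token. It also gives no bound on classification error, since an argmax decoder applied to $x$ solves the task. The results are asymptotic in $m$ for fixed $k$. Our constructions use large scores, and Theorem 2(ii) also uses large values and very long contexts. The loss at the jumps of the staircase, and the exact loss on Gaussian contexts of polynomial length, remain open.

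## Appendix A: Supplementary Proofs

For random vectors, write $\langle U,U'\rangle=\mathbb E[U\cdot U']$ and $\|U\|^2=\langle U,U\rangle$. Let $\gamma=N(0,1)$, and let $h_0,h_1,\dots$ be its orthonormal Hermite polynomials. For a multi-index $\sigma$, put $h_\sigma(x)=\prod_ih_{\sigma_i}(x_i)$ and $|\sigma|=\sum_i\sigma_i$. We use the classical identities

$$
xh_a=\sqrt{a+1}\,h_{a+1}+\sqrt a\,h_{a-1},\qquad \int u'h_{a-1}\,d\gamma=\sqrt a\int uh_a\,d\gamma, \tag{1}
$$

and Mehler's formula, valid for $0\le\rho<1$:

$$
K_\rho(x,x'):=\sum_{a\ge0}\rho^ah_a(x)h_a(x')=\frac1{\sqrt{1-\rho^2}}\exp\frac{2\rho xx'-\rho^2(x^2+x'^2)}{2(1-\rho^2)}. \tag{2}
$$

Equivalently, standard Gaussians $X,X'$ with correlation $\rho$ satisfy $\mathbb E[h_a(X)h_{a'}(X')]=\rho^a\mathbf 1[a=a']$.

### A.1 Proof of Proposition 1 (Prefix Solution)

Since the query projection is invertible, a prefix key can produce any linear function of $x$ as its score. Give slot $p$ the value $e_p$ and the score $\lambda(x_p-\frac1m\sum_{i\le m}x_i)$. Almost surely the largest of these scores is unique and positive. The token scores do not depend on $\lambda$, so the output tends to $f(x)$ almost surely as $\lambda\to\infty$. Its norm is at most $1+\max_j|Vz_j|$, so the loss tends to zero by dominated convergence. ∎

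### A.2 Proof of Proposition 2 (Weights Produce Gated Sums)

We may assume that the subspace $\mathcal C$ of Definition 1 has dimension $s$. Let $c_1,\dots,c_s$ be an orthonormal basis of it, and let $\Pi$ project onto $\mathcal C^\perp$. For $\theta\in\mathbb R^d$ and $w\in\mathbb R$, put $A=\operatorname{softmax}(\theta\cdot z_1,\dots,\theta\cdot z_n,w)$ and

$$
G(\theta,w)=\mathbb E\sum_{j\le n}A_jz_j,\qquad \psi(\theta,w)=\mathbb EA_{n+1}.
$$

Both functions are bounded and continuous. For every orthogonal $O$ fixing $\mathcal C$ pointwise, invariance of $Z$ gives $G(O\theta,w)=OG(\theta,w)$ and $\psi(O\theta,w)=\psi(\theta,w)$.

Take $O$ to be the identity on $\mathcal C+\mathbb R\theta$ and minus the identity on its orthogonal complement. This shows that $G(\theta,w)\in\mathcal C+\mathbb R\theta$. Hence

$$
G=\sum_{i=1}^s\phi_ic_i+\phi_0\,\Pi\theta,
$$

where we set $\phi_0=0$ if $\Pi\theta=0$. Two vectors $\theta$ with the same component in $\mathcal C$ and the same $|\Pi\theta|$ are related by an admissible $O$. Thus $\phi_0,\dots,\phi_s,\psi$ are Borel functions of the $s+2$ numbers $\theta\cdot c_1,\dots,\theta\cdot c_s,|\Pi\theta|^2,w$.

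Substituting $\theta=\theta(x)$ and $w=\theta(x)\cdot x$ makes these numbers polynomials of degree at most two in $x$. Given $x$, the expected output of the head is

$$
\sum_{i=1}^s\phi_i\,Vc_i+\phi_0\,V\Pi\theta(x)+\psi\,Vx .
$$

Each of these $s+2$ terms is $O(1+|x|)$. For the middle term, this follows from $\phi_0\Pi\theta=\Pi G$.

By Jensen's inequality, replacing $y$ with $\mathbb E[y\mid x]$ does not increase the loss. Neither does discarding the output coordinates after the first $m$. Finally, fix $x_{m+1},\dots,x_d$ at values for which the conditional loss is at most its mean. Counting the output bias as one more term gives the required $g$. ∎

### A.3 The Levels of the Target

Let $\xi_1,\dots,\xi_N$ be i.i.d. real variables with a continuous distribution function, and let $F\in\mathbb R^N$ be their one-hot argmax. Fix an integer $B$ and assume $N>B$. For $1\le b\le B^2$, choose $\tau_b$ such that

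$$
\Pr(\xi_1>\tau_b)=p_b:=\frac b{BN}.
$$

Put $T_b(\xi)=\mathbf 1[\xi>\tau_b]$, $T_0=0$ and $I_b=T_b-T_{b-1}$. Define the random vectors $\widetilde F$ and $F^{(j)}$ by

$$
\widetilde F_i=\sum_bI_b(\xi_i)\prod_{i'\ne i}\big(1-T_b(\xi_{i'})\big),
$$

$$
F^{(j)}_i=(-1)^{j-1}\sum_b(1-p_b)^{N-j}I_b(\xi_i)\sum_{\substack{S\subseteq[N]\setminus\{i\}\\|S|=j-1}}\ \prod_{i'\in S}\big(T_b(\xi_{i'})-p_b\big).
$$

**Lemma 1.** *The $F^{(j)}$ are orthogonal, their sum is $\widetilde F$, and $\|\widetilde F\|\le1$. For every integer $K\ge1$ and $\eta>0$, there are $B$ and $N_0$, independent of the distribution, such that for $N\ge N_0$,*

$$
\|F-\widetilde F\|\le\eta,\qquad \sum_{j=1}^K\Big|\,\|F^{(j)}\|^2-2^{-j}\Big|\le\eta .
$$

*Proof.* Expanding $1-T_b=(1-p_b)-(T_b-p_b)$ gives $\widetilde F=\sum_jF^{(j)}$. Given $\xi_i$, at most one $b$ contributes to coordinate $i$, and the products for different sets $S$ are orthogonal. This proves orthogonality and gives

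$$
\|F^{(j)}\|^2=\frac1B\sum_b\binom{N-1}{j-1}p_b^{\,j-1}(1-p_b)^{2N-j-1}\ \xrightarrow[N\to\infty]{}\ \frac1B\sum_b\frac{(b/B)^{j-1}e^{-2b/B}}{(j-1)!}.
$$

As $B\to\infty$, this Riemann sum tends to $\int_0^\infty u^{j-1}e^{-2u}\,du/(j-1)!=2^{-j}$.

The vector $\widetilde F$ always equals $F$ or $0$. Hence $\|\widetilde F\|\le1$ and

$$
\|F-\widetilde F\|^2=1-\frac1B\sum_b(1-p_b)^{N-1},
$$

which tends to $0$ under the same two limits. ∎

For $k\le K$, it follows that

$$
\Big\|F-\sum_{j\le k}F^{(j)}\Big\|\le\eta+\sqrt{2^{-k}+\eta}. \tag{3}
$$

Now take $N=m$, and suppose each $\xi_i$ is the same function of $\chi_i$, where $\chi_1,\dots,\chi_m$ are i.i.d. For functions $u_1,\dots,u_j$ of one such variable, put

$$
\mathcal U[u_1,\dots,u_j]=\sum_{i_1,\dots,i_j\text{ distinct}}e_{i_1}\prod_{l=1}^ju_l(\chi_{i_l}).
$$

Then $F^{(j)}=\sum_bc_{j,b}\,\mathcal U[I_b,T_b-p_b,\dots,T_b-p_b]$, where $c_{j,b}=(-1)^{j-1}(1-p_b)^{m-j}/(j-1)!$.

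**Lemma 2.** *Fix $B$ and $j$. Suppose the functions $\widehat T_b$ have mean zero and $\|T_b-\widehat T_b\|^2=o(1/m)$. Put $\widehat T_0=0$ and*

$$
W^{(j)}=\sum_bc_{j,b}\,\mathcal U[\widehat T_b-\widehat T_{b-1},\widehat T_b,\dots,\widehat T_b].
$$

*Then $\|W^{(j)}-F^{(j)}\|=o(1)$.*

*Proof.* If $u_2,\dots,u_j$ have mean zero, two summands of $\mathcal U$ are orthogonal unless they share both $i_1$ and the set $\{i_2,\dots,i_j\}$. Therefore

$$
\|\mathcal U[u_1,\dots,u_j]\|^2\le(j-1)!\,m^j\prod_l\|u_l\|^2 .
$$

Replace the arguments one at a time, using multilinearity. Every argument has squared norm $O(1/m)$, every difference has squared norm $o(1/m)$, and all arguments after the first have mean zero. ∎

**Lemma 3.** *Fix an integer $q\ge0$, and let $\Delta=\lceil\log^2m\rceil$. Let $T=\mathbf 1[x>\tau]$ with $\gamma(x>\tau)=\Theta(1/m)$. The projection $P$ of $T$ onto $\operatorname{span}\{h_{q+2},\dots,h_\Delta\}$ satisfies $\int(T-P)^2d\gamma=o(1/m)$.*

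*Proof.* Write $\hat t_a=\int Th_a\,d\gamma$. For $a\le q+1$, Hölder's inequality with exponents $4/3$ and $4$ gives $\hat t_a^{\,2}=O(m^{-3/2})$.

For $a\ge1$, integration by parts gives $\hat t_a=e^{-\tau^2/2}h_{a-1}(\tau)/\sqrt{2\pi a}$. By (2), the function $S(\rho)=\sum_a\rho^a\hat t_a^{\,2}$ satisfies

$$
S'(\rho)=\frac{e^{-\tau^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}}\le\frac{e^{-\tau^2/2}}{2\pi\sqrt{1-\rho}} .
$$

Consequently,

$$
(1-e^{-1})\sum_{a>\Delta}\hat t_a^{\,2}\le S(1)-S(1-1/\Delta)\le\frac{e^{-\tau^2/2}}{\pi\sqrt\Delta}.
$$

The tail estimate $\gamma(x>\tau)\sim e^{-\tau^2/2}/(\tau\sqrt{2\pi})$ gives $e^{-\tau^2/2}=O(\sqrt{\log m}/m)$. The right side is therefore $o(1/m)$. ∎

### A.4 A Correlation Bound from Shifted Derivatives

Fix $0<t\le1/4$. Draw i.i.d. pairs $\chi_i=(\sigma_i,x_i)$ as follows. Let $\Pr(\sigma_i=a)=(1-t)t^a$ for $a\ge0$, and given $\sigma_i=a$, draw $x_i$ from $h_a^2\,d\gamma$. By (2), the distribution of $x_i$ is

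$$
(1-t)K_t(x,x)\,d\gamma(x)=N(0,v),\qquad v=\frac{1+t}{1-t}. \tag{4}
$$

Norms and inner products in this section and the next refer to this probability space. For an integer $q\ge0$, let $\mathcal E$ be the event $\max_i\sigma_i\le q$. Put $\bar h_a(\chi_i)=\mathbf 1[\sigma_i=0]\,h_a(x_i)$.

**Lemma 4.** *Let $j\ge1$ and $q+2\le a_1,\dots,a_j\le\Delta$, and put $W=\mathcal U[\bar h_{a_1},\dots,\bar h_{a_j}]$. Every $g\in\mathcal G(J,r)$ satisfies*

$$
\langle\mathbf 1_{\mathcal E}\,g(x),W\rangle^2\le C_j\,J(r+1)^{j-1}\,t^{-j}\Delta^{j-1}\,\|g\|^2,
$$

*where $C_j$ depends only on $j$.*

*Proof.* Each gate $\phi$ is square-integrable for the image of the measure $|L(x)|^2\,d\Pr$ under $(Q_1,\dots,Q_r)$. This image is a finite Borel measure on $\mathbb R^r$, so smooth compactly supported functions are dense in its $L^2$ space. Both sides of the claim are continuous in $g\in L^2$. We may therefore assume that all gates are smooth and compactly supported. All derivatives of $g$ then grow at most polynomially.

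**The matrices.** For a tuple $\mathbf i=(i_1,\dots,i_j)$ of distinct indices, put $g_{\mathbf i}=\partial_{i_2}\cdots\partial_{i_j}g_{i_1}$. Let $\mathcal I_\ell$ be the set of pairs $(\mathbf i,\sigma)$ with $\sigma\in\{0,\dots,q\}^m$, $|\sigma|=\ell$ and $\sigma_{i_1}=\dots=\sigma_{i_j}=0$. Set

$$
\mu(\mathbf i,\sigma)=\sigma+a_1e_{i_1}+\sum_{l=2}^j(a_l-1)e_{i_l}.
$$

Then $|\mu(\mathbf i,\sigma)|=\ell+D$, where $D=\sum_la_l-j+1$ satisfies $2\le D\le j\Delta$. The entries of $\mu(\mathbf i,\sigma)$ that exceed $q$ are exactly those at $i_1,\dots,i_j$. Hence at most $j!$ pairs give the same $\mu$.

Define a square matrix indexed by $\mathcal I_\ell$:

$$
R_\ell\big[(\mathbf i,\sigma),(\mathbf i',\sigma')\big]=\int g_{\mathbf i}\,h_\sigma\,h_{\mu(\mathbf i',\sigma')}\,d\gamma^m .
$$

Let $\pi_\ell=(1-t)^mt^\ell$, which is the probability of any one multi-index $\sigma$ with $|\sigma|=\ell$.

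**Trace.** In a diagonal entry, $h_\sigma$ does not depend on $x_{i_1},\dots,x_{i_j}$. By (1), that entry equals

$$
\sqrt{a_2\cdots a_j}\int g_{i_1}\prod_{l=1}^jh_{a_l}(x_{i_l})\;h_\sigma^2\,d\gamma^m .
$$

Summing with the weights $\pi_\ell$ gives

$$
\sum_\ell\pi_\ell\operatorname{tr}R_\ell=\sqrt{a_2\cdots a_j}\;\langle\mathbf 1_{\mathcal E}g,W\rangle. \tag{5}
$$

**Rank.** By the chain rule, each gated term contributes to $g_{\mathbf i}$ a sum of functions $(\partial^\kappa\phi)(Q_1,\dots,Q_r)$ with $|\kappa|\le j-1$, each multiplied by a polynomial of degree at most $j$. There are at most $(r+1)^{j-1}$ such multi-indices $\kappa$. Thus the functions $g_{\mathbf i}h_\sigma$ with $|\sigma|=\ell$ lie in a common space of dimension at most $J(r+1)^{j-1}\binom{m+\ell+j}m$.

The rows of $R_\ell$ are images of these functions under one linear map. Since $\sum_{\ell\ge0}t^\ell\binom{m+\ell}m=(1-t)^{-m-1}$, we obtain

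$$
\sum_\ell\pi_\ell\operatorname{rank}R_\ell\le\frac{J(r+1)^{j-1}}{t^j(1-t)}. \tag{6}
$$

**Frobenius norm.** Put $\omega=1-1/D$, so that $\omega\ge1/2$ and $\omega^{-D}\le4$. For a function $u$ of polynomial growth, define

$$
\mathcal B(u)=\sum_{\sigma,\mu\in\mathbb Z_{\ge0}^m}\pi_{|\sigma|}\,\omega^{|\mu|-|\sigma|}\Big(\int u\,h_\sigma h_\mu\,d\gamma^m\Big)^2 .
$$

Every entry of $R_\ell$ has $|\mu|-|\sigma|=D$, and each $\mu$ labels at most $j!$ columns. Therefore

$$
\sum_\ell\pi_\ell\|R_\ell\|_F^2\le4\,j!\sum_{\mathbf i}\mathcal B(g_{\mathbf i}). \tag{7}
$$

Write each square in $\mathcal B(u)$ as a double integral and apply (2):

$$
\mathcal B(u)=\iint u(x)u(x')\prod_{i=1}^m(1-t)\,K_{t/\omega}(x_i,x_i')\,K_\omega(x_i,x_i')\,d\gamma(x_i)\,d\gamma(x_i').
$$

Fubini's theorem applies because $\int|uh_\sigma h_\mu|\,d\gamma^m\le(\int u^2h_\sigma^2\,d\gamma^m)^{1/2}$, which grows at most polynomially in $|\sigma|$ by (1).

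Each factor in this product is a measure on $\mathbb R^2$ whose density is a positive multiple of the exponential of a quadratic form. Integrating out either variable gives (4), by orthonormality. The factor is therefore a centered Gaussian distribution with both variances equal to $v$. To find its covariance, take $m=1$ and $u(x)=x$ in the definition of $\mathcal B$. By (1), the covariance is

$$
\sum_a(1-t)t^a\Big(\omega(a+1)+\frac a\omega\Big)=\frac{\omega+t/\omega}{1-t}.
$$

The correlation $\rho$ is thus positive and satisfies

$$
1-\rho=\frac{(1-\omega)(1-t/\omega)}{1+t}\ge\frac1{3D}.
$$

We have shown that $\mathcal B(u)=\mathbb E[u(X)u(X')]$ for $\rho$-correlated vectors $X,X'\sim N(0,vI_m)$.

Let $u$ be one output coordinate of $g$, and expand $u(x)=\sum_\mu\hat u_\mu h_\mu(x/\sqrt v)$. By (1) and (2), with sums over distinct indices,

$$
\begin{aligned}
\sum_{i_2,\dots,i_j}\mathcal B(\partial_{i_2}\cdots\partial_{i_j}u)
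&=v^{1-j}\sum_{|\mu|\ge j-1}\hat u_\mu^2\,\rho^{|\mu|-j+1}\sum_{i_2,\dots,i_j}\mu_{i_2}\cdots\mu_{i_j}\\
&\le(j-1)!\sum_{|\mu|\ge j-1}\hat u_\mu^2\binom{|\mu|}{j-1}\rho^{|\mu|-j+1}\\
&\le(j-1)!\,(1-\rho)^{1-j}\,\|u\|^2 .
\end{aligned}
$$

The last step holds because a binomial probability is at most one. Sum over the output coordinates. Since $\mathcal B\ge0$, inequality (7) gives

$$
\sum_\ell\pi_\ell\|R_\ell\|_F^2\le4\,j!\,(j-1)!\,(3j\Delta)^{j-1}\|g\|^2. \tag{8}
$$

**Conclusion.** Every square matrix satisfies $|\operatorname{tr}R|\le\sqrt{\operatorname{rank}R}\,\|R\|_F$. By Cauchy–Schwarz over $\ell$, the square of (5) is at most the product of (6) and (8). ∎

### A.5 Proofs of Proposition 3 and Theorem 1 (Loss Floors)

*Proof of Proposition 3.* Fix an integer $K>k$ and $0<\eta<2^{-k-2}$, and take $B$ from Lemma 1. Set $t=m^{-\delta/(2K)}$ and $\Delta=\lceil\log^2m\rceil$. Fix an integer $q\ge2K/\delta$, so that

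$$
\Pr(\mathcal E^c)\le mt^{q+1}=o(1).
$$

All asymptotic estimates below are uniform in $g$, $J$ and $r$.

Rescaling $x$ preserves the target and the form of a gated term. We may therefore work in the probability space of Section A.4, where $x\sim N(0,vI_m)$. Apply Section A.3 with $\xi_i=x_i$, so that $F=f$. We may also assume $\|g\|\le2$, since otherwise the loss exceeds $1$.

We have $\tau_b^2=O(\log m)$ and $v=1+O(t)$. The Gaussian tail estimate then gives $\gamma(x>\tau_b)=(1+o(1))p_b$. Let $P_b$ be the projection of $T_b$ from Lemma 3, and put $\widehat T_b(\chi_i)=\mathbf 1[\sigma_i=0]P_b(x_i)$. Given $\sigma_i=0$, the variable $x_i$ has distribution $\gamma$. Hence $\widehat T_b$ has mean zero, and

$$
\|T_b-\widehat T_b\|^2=(1-t)\int(T_b-P_b)^2d\gamma+\big(p_b-(1-t)\gamma(x>\tau_b)\big)=o(1/m).
$$

Lemma 2 gives $\|W^{(j)}-F^{(j)}\|=o(1)$ for $j\le K$.

Every Hermite coefficient of $P_b$ is $O(m^{-1/2})$. Thus $W^{(j)}$ is a combination of at most $\Delta^j$ of the functions in Lemma 4, with coefficients $O(m^{-j/2})$. For $k<j\le K$, the hypotheses give $J(r+1)^{j-1}\le m^{j-\delta}$, and our choice of $t$ gives $t^{-j}\le m^{\delta/2}$. Lemma 4 yields

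$$
|\langle\mathbf 1_{\mathcal E}g,W^{(j)}\rangle|=O\big(\Delta^{2j}m^{-\delta/4}\big)=o(1).
$$

Put $W=\sum_{j=k+1}^KW^{(j)}$ and $w=\sum_{j=k+1}^K\|F^{(j)}\|^2$. By Lemma 1, $1\ge w\ge2^{-k}-2^{-K}-\eta>0$. Orthogonality of the levels gives

$$
\|W\|=\sqrt w+o(1),\qquad \langle\widetilde F-\mathbf 1_{\mathcal E}g,W\rangle=w+o(1).
$$

By Cauchy–Schwarz, $\|\widetilde F-\mathbf 1_{\mathcal E}g\|\ge\sqrt w-o(1)$. Therefore

$$
\begin{aligned}
\|f-g\|\ge\|\mathbf 1_{\mathcal E}(f-g)\|
&\ge\|\widetilde F-\mathbf 1_{\mathcal E}g\|-\|f-\widetilde F\|-\Pr(\mathcal E^c)^{1/2}\\
&\ge\sqrt{2^{-k}-2^{-K}-\eta}-\eta-o(1).
\end{aligned}
$$

Choosing $K$ large and $\eta$ small in terms of $k$ and $\varepsilon$ completes the proof. ∎

*Proof of Theorem 1.* Proposition 2 gives a gated sum with

$$
J\le4H(s+1),\qquad r+1\le3(s+1).
$$

These bounds also hold for the extended layer. Positional biases are constants in the softmax of Section A.2 and do not affect the symmetry argument. A prefix of length $s$ adds $s$ affine scores, which we treat as further arguments alongside the self-score $w$. It also adds $s$ terms, each a gate times a fixed value. A residual connection adds one term.

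The hypothesis implies $s+1\le m^{1-\delta/(k+1)}$. For large $m$ we thus have $r<m$ and $J(r+1)^k\le m^{k+1-\delta/2}$. Apply Proposition 3 with $\delta/2$. ∎

### A.6 Proof of Theorem 2 (Matching Constructions)

Choose $\eta$ so that the right side of (3) is strictly less than $\sqrt{2^{-k}+\varepsilon}$. Take $B$ from Lemma 1 with $K=k$.

#### Part (i): Fixed Contexts

Put $\ell=\lfloor(s-1)/k\rfloor$, so that $s/(2k)\le\ell\le s$. Choose $N=\lfloor m/\ell\rfloor$ disjoint blocks of $\ell$ coordinates from $[m]$. Then $C-1\le N\le2km/s$.

Let $\xi_i$ be the maximum of $x$ over block $i$, and let $E_i$ be the basis vector of the coordinate that attains it. The $\xi_i$ are i.i.d. with a continuous distribution function, so Lemma 1 applies to them. Except with probability at most $\ell/m\le1/C$, the overall maximum lies in a block, and then $f=\sum_iF_iE_i$. The vectors $E_i$ are always orthonormal. By (3), for large $C$ the function

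$$
y^*=\sum_i\sum_{j\le k}F^{(j)}_iE_i
$$

has loss strictly below $2^{-k}+\varepsilon$.

Expand $I_b=T_b-T_{b-1}$ and $T_b-p_b=(1-p_b)-(1-T_b)$. This writes $y^*$ as a sum of at most $2kB^2N^k$ terms

$$
c\,E_i\,\mathbf 1[\xi_i>\tau]\prod_{i'\in S}\mathbf 1[\xi_{i'}\le\tau'],\qquad i\notin S,\quad|S|\le k-1, \tag{9}
$$

with real $c,\tau,\tau'$. It suffices to approximate each term in $L^2$ by one head.

The term (9) involves at most $k\ell\le s-1$ coordinates. Assign a different context token to each of them. Since the tokens are linearly independent, we can prescribe any affine score and any value for each token:

- A coordinate $p$ in block $i$ gets score $\lambda(x_p-\tau)$ and value $ce_p$.
- A coordinate $p$ in a block from $S$ gets score $\lambda^2(x_p-\tau')$ and value $0$.
- The remaining tokens, of which there is at least one, get score $0$ and value $0$.

Choose $\theta(x)$ in the span of the context to produce these scores. Then subtract $\lambda^3\Pi x$, where $\Pi\ne0$ projects onto the orthogonal complement of that span. The context scores are unchanged, and the self-score tends to $-\infty$ almost surely as $\lambda\to\infty$.

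Outside a null set there are three cases. If a coordinate in a block from $S$ exceeds $\tau'$, the weight concentrates on tokens of value $0$. Otherwise, if $\xi_i>\tau$, it concentrates on the token of value $cE_i$. In the remaining case it concentrates on the tokens of score $0$.

The output therefore tends to (9) almost surely. Since $V$ does not depend on $\lambda$, dominated convergence gives convergence in $L^2$. ∎

#### Part (ii): Gaussian Contexts

Apply Lemma 2 with $\chi_i=\xi_i=x_i\sim\gamma$, taking $\widehat T_b$ to be the polynomial from Lemma 3 with $q=0$. By (3), the function $\sum_{j\le k}W^{(j)}$ has loss strictly below $2^{-k}+\varepsilon$ for large $m$.

This function is a sum of at most $km^k$ terms, each a basis vector times a polynomial of degree at most $D=k\Delta$ in at most $k$ coordinates. The space of such polynomials has dimension at most $(D+1)^k$ and is spanned by $D$-th powers of affine functions.

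The function $\varphi(u)=u/\sqrt{1+u^2}$ has bounded derivatives of all orders and is not a polynomial. Choose $u_0$ with $\varphi^{(D)}(u_0)\ne0$. Then

$$
u^D=\lim_{\zeta\to0}\frac1{\zeta^D\varphi^{(D)}(u_0)}\sum_{i=0}^D(-1)^{D-i}\binom Di\varphi(u_0+i\zeta u),
$$

and these quotients are bounded by a constant times $|u|^D$. By dominated convergence, a sum of at most $km^k(D+1)^{k+1}$ terms $\varphi(u(x))\,c$, with $u$ affine and $c\in\mathbb R^d$, has loss strictly below $2^{-k}+\varepsilon$.

For one such term, use the head

$$
\theta(x)=\lambda\big(u(x)e_1+e_2\big),\qquad V=\frac{ce_1^\top}{\sqrt{2\log n}}.
$$

Let $w=\theta(x)/|\theta(x)|$, whose first coordinate is $\varphi(u(x))$. As $\lambda\to\infty$, the output converges in $L^2$ to $Vz^*$, where $z^*$ is the token that maximizes $w\cdot z$.

Given $x$, the best context token is $Y_nw$ plus a standard Gaussian vector in $w^\perp$, where $Y_n$ is the maximum of $n$ independent standard Gaussians. It is classical that $Y_n/\sqrt{2\log n}\to1$ in $L^2$. The current token wins with probability tending to zero, and on that event the error is at most $|c|(1+|x_1|)$. Hence $Vz^*\to\varphi(u(x))\,c$ in $L^2$ as $n\to\infty$. ∎

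### A.7 Proofs of the Corollaries

For Corollary 1, let $k=\lfloor\alpha/(1-\beta)\rfloor$. Then $\alpha+(k+1)\beta<k+1$, so Theorem 1 gives the lower bound. If $k=0$, the zero output gives the upper bound. Otherwise $\alpha>k(1-\beta)$, and Theorem 2(i) gives it.

For the second statement, take $k=\lceil\log_2(1/\varepsilon)\rceil$, so that $2^{-k}<\varepsilon<2^{-(k-1)}$. Theorem 2(i) shows that $O((m/s)^k)$ heads suffice. Theorem 1, applied with $k-1$, shows that $H>m^{k-\delta}/(s+1)^k$ is necessary for every $\delta>0$ and all large $m$.

For Corollary 2, apply Theorem 1 with $s=0$ and $k=\lfloor\alpha\rfloor$. For non-integer $\alpha$, the upper bound follows from Theorem 2(ii) if $k\ge1$, and from the zero output if $k=0$. ∎
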